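\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}

\title{On the Convergence of Decentralized Learning in Mean Field Games:\\
A Sharp Congestion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for Fictitious Play (FP) in Mean Field Games (MFG) let the whole population share one belief. We study the decentralized scheme, in which each agent has its own prior, its own learning rate and its own inexact single-agent solver. Lasry--Lions monotonicity then no longer ensures convergence, even in potential games. If a crowd of density $m$ costs $m^\beta/\beta$ (or $\log m$ for $\beta=0$), we prove that decentralized FP converges in every game and for every population if and only if $-1\le\beta\le1$. A concave cost $f$ has this property if and only if $mf(m)$ is convex. The positive direction is an error propagation bound for a class of games that need not be local or potential. It involves only the returns of the learned policies, and allows agents to learn on different time scales. The counterexamples use exact best responses and three learning rates of order $1/n$. For $\beta>3$, which includes the quartic cost of traffic models, two learning rates prevent convergence from an open set of priors.
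\end{abstract}

\section{Introduction}

The members of a large Multi-Agent System rarely learn in the same way. Among drivers who pick a route every morning, some rely on years of experience, while others mostly remember the last few weeks. If learning is to explain why such a system reaches an equilibrium, the explanation has to survive these differences.

Mean Field Games \cite{HMC,LL} describe the limit of infinitely many anonymous agents. Their standard learning model is Fictitious Play: the game is repeated, and agents respond to the average of the population flows seen so far. FP converges in potential games and in monotone games \cite{CH,HS,Perrin}. Elie, P\'erolat, Lauri\`ere, Geist and Pietquin \cite{Elie} allowed the best response to be learned, for instance by Reinforcement Learning (RL), and bounded the effect of the learning errors. Their agents all follow one scheme and hold one belief. They close by pointing to two questions. The first is convergence of a decentralized algorithm. The second comes from the Wasserstein distances between flows in their bounds, which guarantees for RL do not control.

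In this paper, every agent averages the observed flows at its own rate and responds to its own belief with any single-agent algorithm. We obtain three results.
\begin{enumerate}
\item Suppose that the cost borne by an individual is concave in the population flow, and that the total cost of the population is convex. Then decentralized FP converges, however different the learning rates are (Theorem~\ref{thm:main}). No distance between flows enters the bound.
\item For a congestion cost $f$, convergence can fail as soon as $mf(m)$ is not convex, or $f'(0+)=0$ (Theorem~\ref{thm:cycle}). The two theorems together give an exact characterization among concave costs and among power costs (Corollary~\ref{cor:threshold}).
\item For powers above three, the failure persists under perturbation of the priors (Theorem~\ref{thm:robust}).
\end{enumerate}
The logarithmic crowd aversion used in the experiment of \cite{Elie} lies in the middle of the convergent range. Linear congestion lies on its boundary, and every superlinear power lies outside. All these games are strictly monotone and have a convex potential, so the usual hypotheses do not tell them apart.

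\section{Background}

\paragraph{Dynamics and flows.}
The state space $\cX$ and the action space $\cA$ are Borel spaces, and the horizon is $T$. Agents are indexed by $i\in[0,1]$, and agent $i$ starts from a state $x_0^i$. All agents have the same transition kernels, which do not depend on the population. Policies may be randomized and history dependent. A \emph{flow} is a sequence $\mu=(\mu_1,\dots,\mu_T)$ of probability measures on $\cX$. When agent $i$ uses a policy $\pi$, the laws of its states form a flow $u^i(\pi)$. A profile $(\pi^i)$ induces the population flow $\int u^i(\pi^i)\,di$. Everything indexed by $i$ is assumed measurable.

\paragraph{Rewards.}
Fix $\gamma\in(0,1]$ and write $\ip{g}{\mu}=\sum_{t=1}^T\gamma^t\int g(t,x)\,\mu_t(dx)$. Against a flow $\mu$, agent $i$ earns
\[
J^i(\pi,\mu)=-c^i(\pi)-\ip{F(\mu)}{u^i(\pi)},
\qquad c^i(\pi)=-\E\sum_{t=0}^{T-1}\gamma^t\tilde r(x_t,a_t).
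\]
Here $\tilde r$ is a bounded reward and $F(\mu)(t,x)$ is the interaction cost at time $t$ in state $x$.

\paragraph{Nash equilibrium.}
The \emph{exploitability} of a profile $(\pi^i)$ with population flow $\mu$ is
\[
e=\int\Big(\sup_\pi J^i(\pi,\mu)-J^i(\pi^i,\mu)\Big)di .
\]
The profile is a Nash equilibrium if $e=0$. Let $(\pi^{*,i})$ be an equilibrium with flow $\mu^*$. Testing $\pi^{*,i}$ as a deviation against $\mu$, testing $\pi^i$ as a deviation against $\mu^*$, and adding, we get
\begin{equation}\label{eq:LL}
e\ge\ip{F(\mu)-F(\mu^*)}{\mu-\mu^*}.
\end{equation}

\begin{definition}[Congestion game]
A \emph{congestion cost} is a smooth function $f$ on $(0,\infty)$ with $f'>0$. In a \emph{congestion game}, the transition kernels have densities with values in some interval $[\kappa,K]\subset(0,\infty)$ with respect to a finite measure on $\cX$. Flows are identified with their densities, and $F(\mu)(t,x)=f(\mu_t(x))$.
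\end{definition}

\section{Decentralized Fictitious Play for MFG}

Agent $i$ has a prior flow $b_0^i$ and a \emph{memory} $(\tau_n^i)_{n\ge1}$, which is the inverse of its learning rate. We always assume
\begin{equation}\label{eq:memory}
1\le\tau_n^i\le\tau_{n+1}^i\le\tau_n^i+1 .
\end{equation}
The last inequality says that an observation never weighs less than an older one. Classical FP is $\tau_n=n$. The rates $p/(n+p)$ with $p\ge1$ and $n^{-a}$ with $0<a\le1$ are also allowed. No relation is imposed between the memories of different agents.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Algorithm 1: Decentralized Approximate Fictitious Play}\\[2pt]
For $n=1,2,\dots$
\begin{enumerate}
\item Each agent $i$ learns a policy $\pi_n^i$ against its belief $b_{n-1}^i$, by any method.
\item The game is played, and the flow $m_n=\int u^i(\pi_n^i)\,di$ is observed.
\item Each agent $i$ sets $b_n^i=b_{n-1}^i+(m_n-b_{n-1}^i)/\tau_n^i$.
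\end{enumerate}}}
\end{center}

The learning error of agent $i$ at round $n$ is
\[
\ell_n^i=\sup_\pi J^i(\pi,b_{n-1}^i)-J^i(\pi_n^i,b_{n-1}^i)\ge0 .
\]

\paragraph{Approximate Nash equilibrium.}
As in classical FP, the flows $m_n$ may oscillate, and it is the average play that should converge. Let $\bar\pi_N^i$ draw one of $\pi_1^i,\dots,\pi_N^i$ uniformly at time $0$ and follow it to the horizon. This profile induces the flow $\bar m_N=\frac1N\sum_{n\le N}m_n$. We denote its exploitability by $e_N$.

\section{Error propagation \& Nash equilibrium approximation}

\subsection{Socially concave mean field games}

Our first assumption is one of regularity.

\begin{assumption}\label{as:reg}
There are a Hilbert space $\cH$ of functions of $(t,x)$, a convex set $\cM$ of flows containing all population flows and all priors, and a constant $L$, such that:
\begin{itemize}
\item $|c^i(\pi)|\le L$, and each $u^i(\pi)$ and each $\mu\in\cM$ defines a linear form on $\cH$ of norm at most $L$;
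\item $F$ maps $\cM$ into $\cH$. On each triangle with vertices in $\cM$, it is a $C^2$ function of the barycentric coordinates, with derivatives of order $0$, $1$ and $2$ bounded by $L$.
\end{itemize}
\end{assumption}

We view flows as vectors of $\cH$ and write $\|\cdot\|$ for the norm. Congestion games satisfy the assumption with $\cH=L^2$ and $\cM$ the flows with densities in $[\kappa,K]$. Smooth nonlocal couplings on a compact subset of $\R^d$ satisfy it with $\cH$ a Sobolev space of order above $d/2$. In that case the dynamics are arbitrary, and first order games are included.

The second assumption is a mean field form of the social concavity of Even-Dar, Mansour and Nadav \cite{EMN}.

\begin{assumption}\label{as:soc}
On $\cM$, the map $\mu\mapsto F(\mu)(t,x)$ is concave for each $(t,x)$, and the total interaction cost $S(\mu)=\ip{F(\mu)}{\mu}$ is convex.
\end{assumption}

It holds for congestion costs with $f$ concave and $mf(m)$ convex. It also holds for their smoothed versions $\rho*f(\rho*\mu_t)$ on a torus, with $\rho$ positive and even, for all affine monotone couplings, and for sums of these. In particular no potential is needed.

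\begin{lemma}\label{lem:mono}
Under Assumption~\ref{as:soc}, if $S-\sigma\|\cdot\|^2$ is convex for some $\sigma\ge0$, then
$\ip{F(\mu)-F(\mu')}{\mu-\mu'}\ge\sigma\|\mu-\mu'\|^2$ on $\cM$.
\end{lemma}
\begin{proof}
Rearrange
$S(\mu)+S(\mu')-\frac\sigma2\|\mu-\mu'\|^2\ge2S\big(\frac{\mu+\mu'}2\big)\ge\frac12\ip{F(\mu)+F(\mu')}{\mu+\mu'}$.
\end{proof}

\subsection{Error propagation in the decentralized algorithm}

Write $[z]_N=\frac1N\sum_{n=1}^N\int z_n^i\,di$ for an average over rounds and agents. We summarize the memories and the errors by
\[
\Theta_N=\big[\min(\tau,N)^{-1/2}\big]_N^{-2},\qquad \Lambda_N=1+[\tau\ell]_N .
\]
Thus $\Theta_N\le N$ is a mean memory length.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:soc}, there is a constant $C$, depending only on $L$, such that every run of Algorithm~1 satisfies, for all $N$,
\[
e_N\le C\varepsilon_N,\qquad
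\varepsilon_N:=\frac1{\log(2+\Theta_N/\Lambda_N)}+\int\min\Big(1,\frac{\tau_1^i}N\Big)di .
\]
If moreover $S-\sigma\|\cdot\|^2$ is convex for some $\sigma\in(0,1]$, and $\mu^*$ is an equilibrium flow, then the individual beliefs satisfy $\big[\|b-\mu^*\|^2\big]_N\le C\varepsilon_N/\sigma$.
\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix A)]
An agent who averages flows behaves exactly as if it averaged the virtual costs
\[
\tau_nF(b_n)-(\tau_n-1)F(b_{n-1}).
\]
These differ from one agent to the next, and concavity of $F$ controls them from both sides. Over a window of rounds much shorter than the memory, their mean is, up to a small error, at least the cost of the mean flow of the window. Over the whole run, their mean is at most $F(\bar m_N)$, up to the effect of the prior. Neither bound depends on the agent, so we can sum over the population and use the convexity of $S$.

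What remains is the regret of each agent against its virtual costs, after both play and costs are averaged over windows. Its main term is an antisymmetric convolution. The sum of these convolutions over all dyadic window lengths is a bounded operator, which produces the logarithm.
\end{proof}

\begin{corollary}\label{cor:conv}
Under Assumptions~\ref{as:reg} and~\ref{as:soc}, $e_N\to0$ in each of the following cases:
\begin{enumerate}
\item $\tau_n^i\to\infty$ for each $i$, and $\tau_n^i\ell_n^i$ is uniformly bounded, as it is for exact best responses;
\item $cn\le\tau_n^i\le n+n_0$ for some constants $c,n_0>0$, and $[\ell]_N\to0$.
\end{enumerate}
In a congestion game with equilibrium flow $\mu^*$, it follows that $\bar m_N\to\mu^*$, and that $b_n^i\to\mu^*$ for each agent with $\liminf_n\tau_n^i/n>0$.
\end{corollary}

\subsection{Discussion for best responses learned by RL}

The solvers enter Theorem~\ref{thm:main} only through $\ell_n^i$, a difference of returns. This is the quantity that RL theory bounds. The optimal policy need not be unique or continuous in the belief, and the learned policy need not be close to it. The bound holds run by run, so the solvers may be random. For example, when memories are of order $n$, it gives $e_N\to0$ in probability whenever $\E\int\ell_n^i\,di\to0$, at any speed. The price of this generality is a logarithmic rate.

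\section{The congestion threshold}

Assumption~\ref{as:soc} is stronger than monotonicity. We now show that monotonicity cannot replace it.

\begin{definition}
A congestion cost $f$ is \emph{learnable} if Algorithm~1 with exact best responses gives $e_N\to0$ in every congestion game with cost $f$, for all priors in $\cM$ and all memories that satisfy \eqref{eq:memory} and tend to infinity.
\end{definition}

\begin{theorem}\label{thm:cycle}
Let $f$ be a congestion cost such that
\[
\text{(a) } m\mapsto mf(m)\text{ is not convex},\qquad\text{or}\qquad
\text{(b) } \lim_{m\to0}f'(m)=0 .
\]
Then there is a congestion game with cost $f$, horizon $T=1$ and $\tilde r=0$, with the following property. Its agents form three groups $j=0,1,2$, each with one starting state, one prior and the memory $\tau_n=(n+n_0)/p_j$, where $p_0>p_1>p_2=1$. Along Algorithm~1 with exact best responses, all best responses are unique and $\liminf_Ne_N>0$.
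\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix B)]
States and actions are points on circles. We look for a solution in which all actions rotate at constant speed in the variable $\log n$. Each group then sees its own blurred copy of the rotating crowd. Under (a) or (b), we find a shape of crowd for which a suitable sum of the incentives of the three groups sustains the rotation. A second circle, on which the loads of the groups almost cancel, moves incentives between groups until each one strictly prefers to follow. A fixed point argument turns this continuous time solution into an exact run of the algorithm.
\end{proof}

If the three groups shared one prior and any one of the three memories, Algorithm~1 would be the conditional gradient method for a convex potential, and the beliefs would converge.

\begin{corollary}\label{cor:threshold}
A concave congestion cost $f$ is learnable if and only if $mf(m)$ is convex. The cost $f_\beta(m)=m^\beta/\beta$, with $f_0=\log$, is learnable if and only if $-1\le\beta\le1$.
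\end{corollary}
\begin{proof}
The first claim combines Corollary~\ref{cor:conv} and Theorem~\ref{thm:cycle}(a). For $\beta\le1$, the cost $f_\beta$ is concave and $(mf_\beta)''=(\beta+1)m^{\beta-1}$. For $\beta>1$, Theorem~\ref{thm:cycle}(b) applies.
\end{proof}

\section{Illustration: a robust cycle under steep congestion}

The priors in Theorem~\ref{thm:cycle} are specially chosen, and we do not claim that nearby runs behave in the same way. For steeper costs, an explicit game has this further property.

\begin{theorem}\label{thm:robust}
Let $\beta>3$. There is a congestion game with cost $f_\beta$ and two groups, with memories $n+n_0$ and $(n+n_0)/p$, in which exact best responses give $\liminf_Ne_N>0$ for all pairs of group priors in a nonempty set that is open for the uniform norm.
\end{theorem}

The proof is in Appendix C. The group with the long memory forms a narrow jam that travels around a ring. In that group's belief the jam is spread over the whole ring, so it looks almost harmless. The group with the short memory sees the jam and chooses its action to avoid it. On a second ring, this action leaves room just ahead of the first group, which therefore keeps moving.

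\section{Related work}

FP with a common belief is analyzed in \cite{CH,LP} for potential MFG and in \cite{HS,Perrin,Elie} for monotone MFG. It is an instance of the Frank--Wolfe method for variational inequalities. Hough \cite{Hough} proves convergence of that method for monotone operators, and Harks \cite{Harks} obtains rates on polytopes. A rate of logarithmic type on general convex sets, due to Harks, is reported in \cite{HD}. All these results concern a single averaging sequence.

Heterogeneous learning has mostly been studied in finite games, where payoffs are linear in the strategy of each opponent. Examples are private histories \cite{FT}, separated time scales \cite{LC}, and unequal rates in zero-sum games \cite{SC}. Our threshold comes from the nonlinear dependence on the population. Independent learning in regularized MFG is treated in \cite{Yardim}, for agents who run a common algorithm under a contraction condition.

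Populations of no-regret learners reach equilibrium in routing games \cite{BEL} and in socially concave games \cite{EMN}. The latter paper is the closest in its hypothesis, and our two uses of Jensen's inequality follow its argument. Its theorem does not apply here, because FP is not a no-regret algorithm. The first step of our proof is a form of the be-the-leader inequality \cite{KV}; see also \cite{FL}. The counterexamples are guided by the multiplier method of \cite{ZF}, and are transferred to discrete time by the classical Lyapunov--Perron method.

\section{Conclusion and future research}

When agents learn at different rates, convergence of FP depends on the curvature of the interaction as well as on its monotonicity. Social concavity gives convergence with arbitrary single-agent solvers, and it is the exact condition for concave costs and for power costs. We have not characterized the remaining costs. In our counterexamples, the memory of an agent is correlated with its starting state, and we do not know the threshold when the two are independent. It also remains to decide whether robust cycles exist for every $|\beta|>1$.

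\section*{Appendix}

\subsection*{A. Propagation error estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All constants depend only on $L$. Fix $N$ and write $\Theta,\Lambda,\bar m$. The quantities to be estimated are bounded, so we may assume $\Theta\ge4\Lambda$. For the first claim, take $\sigma=0$ below.

In Steps 1 to 3 we fix an agent and drop the index $i$. Put $u_n=u(\pi_n)$, $c_n=c(\pi_n)$ and
\[
\varphi(\mu)=\inf_\pi\{c(\pi)+\ip{F(\mu)}{u(\pi)}\},\qquad\varphi_n=\varphi(b_n).
\]
The function $\varphi$ is concave, as an infimum of concave functions. It is bounded, and Lipschitz along segments of $\cM$. By definition of $\ell_n$,
\begin{equation}\label{eq:opt}
c_n+\ip{F(b_{n-1})}{u_n}=\varphi_{n-1}+\ell_n .
\end{equation}
Set
\[
d_n=\tau_n\big(F(b_n)-F(b_{n-1})\big),\qquad a_n=\tau_n(\varphi_n-\varphi_{n-1}),\qquad \varrho=\min(N,\tau_1).
\]
Assumption~\ref{as:reg} gives $\|d_n\|+|a_n|+\ell_n\le C$.

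\medskip\noindent\emph{Step 1: the whole run.}
Let $\omega_n=\tau_n+1-\tau_{n+1}$ for $n<N$, and $\omega_N=\tau_N$. These weights are nonnegative by \eqref{eq:memory}, and their sum is $N+\tau_1-1$. Since $m_n=\tau_nb_n-(\tau_n-1)b_{n-1}$, summation gives
\[
\sum_{n=1}^N\omega_nb_n=N\bar m+(\tau_1-1)b_0,\qquad
\sum_{n=1}^N\omega_n\varphi_n=\sum_{n=1}^N(\varphi_{n-1}+a_n)+(\tau_1-1)\varphi_0 .
\]
By Jensen's inequality and the Lipschitz property of $\varphi$,
\begin{equation}\label{eq:btl}
\sum_{n=1}^N(\varphi_{n-1}+a_n)\le N\varphi(\bar m)+C\varrho .
\end{equation}
We could replace $\tau_1-1$ by $\varrho$ because the other terms are $O(N)$.

\medskip\noindent\emph{Step 2: short windows.}
Fix an integer $h\in[\Lambda,\Theta]$. For $0\le s\le N-h$, let $I=I(s)=\{s+1,\dots,s+h\}$ and $r_s=\min(1,h/\tau_{s+1})$. A subscript $I$ denotes an average over $I$. For a bounded sequence $z$, we have $\sum_sz_I=\sum_{n=1}^Nz_n+O(h)$.

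For $n\in I$ we can write $b_{n-1}=(1-\theta)b_s+\theta\mu'$ with $\mu'\in\cM$ and $\theta\le r_s$. Also $1/\tau_n\le r_s$. Taylor's formula on the triangle $(b_s,\mu',m_n)$ yields
\[
F(b_{n-1})=F(b_s)+O(r_s),\qquad d_n=DF(b_s)(m_n-b_s)+O(r_s).
\]
By concavity, $F(m_I)\le F(b_s)+DF(b_s)(m_I-b_s)$ pointwise. Pair this with the nonnegative flow $u_I$ and use \eqref{eq:opt}:
\begin{equation}\label{eq:window}
c_I+\ip{F(m_I)}{u_I}\le\frac1h\sum_{n\in I}(\varphi_{n-1}+a_n+\ell_n)
+\frac1{h^2}\sum_{n,k\in I}z_{nk}+Cr_s,
\end{equation}
where $z_{nk}=\ip{d_n}{u_k}-a_n$.

\medskip\noindent\emph{Step 3: use of optimality.}
For $k\in I$, subtract the inequality $c_k+\ip{F(b_s)}{u_k}\ge\varphi_s$ from \eqref{eq:opt} at round $k$. This gives $\sum_{s<n<k}z_{nk}/\tau_n\le\ell_k$. Multiply by $\tau_{s+1}$. Since $\tau_{s+1}\le\tau_k$ and $1-r_s\le\tau_{s+1}/\tau_n\le1$, we obtain
\[
\sum_{s<n<k}z_{nk}\le\tau_k\ell_k+Chr_s .
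\]
The identity $1=2\cdot\mathbf 1_{n<k}+\mathbf 1_{n=k}+\sgn(n-k)$ then gives
\begin{equation}\label{eq:anti}
\frac1{h^2}\sum_{n,k\in I}z_{nk}\le\frac1{h^2}\sum_{n,k\in I}\sgn(n-k)z_{nk}
+\frac2{h^2}\sum_{k\in I}\tau_k\ell_k+\frac Ch+Cr_s .
\end{equation}
The sum over $s$ of the first term on the right is $A_h+O(h)$, where
\[
A_h=\sum_{n,k=1}^NK_h(n-k)\,z_{nk},\qquad K_h(j)=\sgn(j)\frac{(h-|j|)_+}{h^2}.
\]
Indeed, $A_h$ also counts the $2(h-1)$ windows that overlap an end of $\{1,\dots,N\}$, and each of them contributes $O(1)$.

Considering the cases $\tau_n\ge h$ and $\tau_n<h$ shows that $\ell_n\le\tau_n\ell_n/h+C\min(1,h/\tau_n)$. Moreover $\min(1,h/\tau_n)\le\sqrt{h/\tau_n}$. Summing \eqref{eq:window} over $s$ and using \eqref{eq:btl} and \eqref{eq:anti}, we get
\begin{equation}\label{eq:agent}
\sum_s\big(c_I+\ip{F(m_I)}{u_I}\big)\le N\varphi(\bar m)+A_h
+C\Big(\varrho+h+\sum_{n=1}^N\Big(\frac{1+\tau_n\ell_n}h+\sqrt{\frac h{\tau_n}}\Big)\Big).
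\end{equation}

\medskip\noindent\emph{Step 4: sum over agents and window lengths.}
We have $\int\ip{F(m_I)}{u_I^i}\,di=S(m_I)$. Put $V_h=\frac1N\sum_s\|m_I-\bar m\|^2$. The tangent inequality for $S$ at $\bar m$ gives
\[
\sum_sS(m_I)\ge NS(\bar m)+\sigma NV_h-Ch .
\]
Also $e_N=[c]_N+S(\bar m)-\int\varphi^i(\bar m)\,di$. Integrate \eqref{eq:agent} over $i$, and use $h/N\le\sqrt{h/\Theta}$:
\begin{equation}\label{eq:scale}
e_N+\sigma V_h\le\frac1N\int A_h^i\,di+C\Big(\frac\Lambda h+\sqrt{\frac h\Theta}+\int\frac{\varrho^i}N\,di\Big).
\end{equation}

For $0<|\theta|\le\pi$, the Fourier series of $K_h$ has modulus
\[
\Big|\frac2{h^2}\sum_{j=1}^{h-1}(h-j)\sin j\theta\Big|\le\min\Big(h|\theta|,\frac{2\pi}{h|\theta|}\Big).
\]
The first bound uses $|\sin j\theta|\le j|\theta|$, and the second is Abel summation. Let $\mathcal D$ be the set of powers of two in $[\Lambda,\Theta]$. The sum of these bounds over $\mathcal D$ is at most an absolute constant. By Plancherel's theorem, convolution with $\sum_{h\in\mathcal D}K_h$ is therefore bounded on $\ell^2(\mathbb Z;\cH\times\R)$ by that constant. Since $z_{nk}$ is the inner product of the bounded vectors $(d_n,-a_n)$ and $(u_k,1)$, we obtain $|\sum_{h\in\mathcal D}A_h^i|\le CN$ for every $i$.

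The sums of $\Lambda/h$ and $\sqrt{h/\Theta}$ over $\mathcal D$ are bounded too, and $|\mathcal D|\ge\frac12\log_2(\Theta/\Lambda)$. Averaging \eqref{eq:scale} over $\mathcal D$ gives
\begin{equation}\label{eq:final}
e_N+\frac\sigma{|\mathcal D|}\sum_{h\in\mathcal D}V_h\le C\varepsilon_N .
\end{equation}
This proves the first claim.

\medskip\noindent\emph{Step 5: individual beliefs.}
Fix an agent and put $y_n=b_n-\bar m$ and $v_n=m_n-\bar m$. From $v_n=\tau_ny_n-(\tau_n-1)y_{n-1}$ and \eqref{eq:memory},
\[
2\ip{v_n}{y_n}\ge\|y_n\|^2+(\tau_{n+1}-1)\|y_n\|^2-(\tau_n-1)\|y_{n-1}\|^2 .
\]
Hence $\sum_n\|y_n\|^2\le2\sum_n\ip{v_n}{y_n}+C\varrho$. On the window $I(s)$ we have $y_n=y_{s+1}+O(r_s)$, so
\[
\sum_n\ip{v_n}{y_n}\le\sum_s\ip{v_I}{y_{s+1}}+C\Big(h+\sum_sr_s\Big)
\le NV_h+\frac14\sum_n\|y_n\|^2+C\Big(h+\sum_sr_s\Big).
\]
Combine these inequalities, integrate over $i$ and average over $\mathcal D$. By \eqref{eq:final}, $[\|b-\bar m\|^2]_N\le C\varepsilon_N/\sigma$. Finally, $\sigma\|\bar m-\mu^*\|^2\le e_N$ by \eqref{eq:LL} and Lemma~\ref{lem:mono}.
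\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
The last term of $\varepsilon_N$ tends to zero by dominated convergence. In the first case, $\Theta_N\to\infty$ for the same reason, and $\Lambda_N$ is bounded. In the second, $\Theta_N\ge cN/4$ and $\Lambda_N\le1+(N+n_0)[\ell]_N=o(N)$.

In a congestion game, \eqref{eq:LL} gives
\begin{equation}\label{eq:dist}
e_N\ge\Big(\min_{[\kappa,K]}f'\Big)\|\bar m_N-\mu^*\|^2 ,
\end{equation}
so $\bar m_N\to\mu^*$. By \eqref{eq:memory}, the weight of $m_k$ in $b_n^i$ is nondecreasing in $k$ and equals $1/\tau_n^i$ at $k=n$. The weight of the prior tends to zero. Abel summation yields
\[
\|b_n^i-\mu^*\|\le o(1)+\frac2{\tau_n^i}\max_{k\le n}k\|\bar m_k-\mu^*\|=o(1)+o(n/\tau_n^i).\qedhere
\]
\end{proof}

\subsection*{B. Construction of the cycles: proof of Theorem~\ref{thm:cycle}}

\paragraph{Games on two circles.}
Let $\Sb=\R/2\pi\mathbb Z$. We take $T=1$, $\tilde r=0$, $\cA=\Sb$, and $\cX$ the union of two copies of $\Sb$. The reference measure is proportional to $dx$ on the first copy and to $W\,dx$ on the second, for a weight $W>0$.

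A game is specified by a smooth positive \emph{load} for each group, which is the density that the group contributes when all its members play $s$. On each circle the load depends only on $s-x$, so its mass does not depend on $s$. Scale the reference measure so that these masses add up to one, and take them as the sizes of the groups. Give each group its own starting state. From that state, let the transition density be the load divided by the size of the group. This defines a congestion game.

Uniformly random actions give a flow $\mu^*$ that is constant on each circle. All actions cost the same against it, so it is an equilibrium flow. By \eqref{eq:dist}, it suffices to keep $\bar m_N$ away from $\mu^*$.

\paragraph{Notation.}
For functions on $\Sb$, let $\bar U$ be the mean of $U$, and put
\[
(g\star h)(r)=\int_\Sb g(x+r)h(x)\,dx,\qquad
E_\lambda U=\lambda\int_0^\infty e^{-\lambda r}U(\cdot-r)\,dr,\qquad
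L_\lambda U=U+\frac{U'}\lambda .
\]
The operator $L_\lambda$ is the inverse of $E_\lambda$. Given rates $\lambda_j$, we abbreviate these operators to $E_j$ and $L_j$.

Suppose that group $j$ has load $U_j(s-x)$ on a circle, let $U=\sum_jU_j$, and let everybody play $s=t$ at each time $t\in\R$. The belief $(E_jU)(t-\cdot)$ then solves the averaging equation $\dot b=\lambda_j(m-b)$. Against this belief, the circle contributes $(f(E_jU)\star U_j)(t-s)$ to the cost of action $s$ for group $j$, up to a positive factor. We want the total cost to be minimal at $s=t$.

Call a smooth function $G$ on $\Sb$ a \emph{well} if $0$ is its only global minimizer and $G''(0)>0$. A function that is close enough to a given well in $C^2$, modulo constants, and has zero derivative at $0$, is itself a well.

\begin{lemma}[Shape of the crowd]\label{lem:shape}
Under (a) or (b), there are $\lambda_1>0$ and smooth functions $U_0,U_1,U_2\ge0$ with sum $U>0$, such that
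\[
\Phi=f(U)\star U_0+\big(L_1f(E_1U)\big)\star U_1+f'(\bar U)\,U\star U_2
\]
satisfies
\begin{equation}\label{eq:star}
\Phi'(0)>0,\qquad\int_0^r\big(\Phi(x)-\Phi(0)\big)dx>0\quad\text{for all }r\in(0,2\pi].
\end{equation}
\end{lemma}

Condition \eqref{eq:star} is open in $C^1$. The sign of the derivative takes care of small $r$, and compactness takes care of the rest.

\begin{proof}
\emph{Case (a).} Choose $m$ with $k:=-mf''(m)/(2f'(m))>1$. For smooth functions $z$ and $\theta$ with $\bar z=0$ and $0\le\theta\le1$, set
\[
U=m+\epsilon z,\qquad U_0=\theta U,\qquad U_1=0,\qquad U_2=(1-\theta)U,\qquad\lambda_1=1 .
\]
Taylor's formula gives, in $C^1$,
\[
\Phi=\text{const}+\epsilon^2f'(m)\Psi+O(\epsilon^3),\qquad\Psi=z\star z-k\,z^2\star\theta .
\]
It is therefore enough to make $\Psi$ satisfy \eqref{eq:star}.

Choose $l\in(0,\pi)$ with $k':=k(1-l/\pi)>1$. First take $\zeta=\mathbf 1_{[0,l]}$, $z=\zeta-\bar\zeta$ and $\theta=\zeta(\cdot-\delta)$, where $0<\delta<l/2$. Then $z^2=(1-l/\pi)\zeta+\text{const}$. With $\Delta(r)=(l-|r|)_+$ on $[-\pi,\pi]$, we get
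\[
\Psi=\Delta-k'\Delta(\cdot+\delta)+\text{const}.
\]
This function is strictly increasing on $[0,l/2]$. As $\delta\to0$ it tends uniformly to $(1-k')\Delta+\text{const}$, whose only minimizer is $0$. We can thus fix $\delta$ so that the integral inequality in \eqref{eq:star} holds on $(0,2\pi]$.

Now replace $\zeta$ by its convolution with a smooth probability density supported in $[-\eta,\eta]$, where $\eta<\delta/4$. We still have $(z\star z)'\ge-1$. For $|r|\le\delta/2$, the function $\zeta(\cdot+r)$ equals $1$ where $\theta'>0$ and equals $0$ where $\theta'<0$. Hence
\[
(z^2\star\theta)'(r)=-\int z^2(x+r)\,\theta'(x)\,dx=-(1-l/\pi).
\]
So $\Psi'\ge k'-1>0$ on $[-\delta/2,\delta/2]$. On $[\delta/2,2\pi]$ the integral inequality persists for small $\eta$, by uniform convergence.

\medskip\noindent\emph{Case (b).} Adding a constant to $f$, assume $f(0+)=0$. The ratio $f(y)/y$ is positive and tends to $0$ at $0$. So there is $y_0>0$ with $y_0f'(y_0)>f(y_0)$. On the real line, let
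\[
y(x)=\frac{A}{\cosh(q(x+x_1))},\qquad v=y+y',\qquad P=f(y)+f'(y)y' ,
\]
where $0<q<1$, so that $v>0$. Choose $q$ close to $1$, $x_1$ large, and $A$ such that $y(0)=y_0$. Then $y'(0)$ is close to $-y_0$, and $P(0)<0$. Also $P\to0$ at $\pm\infty$.

By Sard's theorem, $P$ has a regular value in $(P(0),0)$. Let $x_0$ be the last point where this value is taken. Then $P'(x_0)>0$, and $P>P(x_0)$ to the right of $x_0$. Take a nonzero smooth function $0\le\rho\le v$ supported in an interval $[x_0-\eta,x_0]$ on which $P'>0$. The function $Q(r)=\int P(x+r)\rho(x)\,dx$ satisfies
\[
Q(0)<0,\qquad Q'(0)>0,\qquad Q(r)>Q(0)\ \text{ for }r>0,\qquad Q(\pm\infty)=0 .
\]
Fix $R$ such that $|Q|\le|Q(0)|/4$ outside $(-R,R)$.

Take $\lambda_1=M$ large and dilate the circle by the factor $M$. Its length becomes $2\pi M$, the rate $\lambda_1$ becomes $1$, and \eqref{eq:star} keeps its form. Let $U$ and $U_1$ be the periodizations of $v$ and $\rho$, and set $U_0=0$ and $U_2=U-U_1$. Then $E_1U$ is the periodization of $y$.

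As $M\to\infty$, we have $\bar U\to0$, while $\|U\|_{C^1}$ and $\int U_2$ stay bounded. By (b), the last term of $\Phi$ tends to $0$ in $C^1$. The function $y$ and its derivatives decay exponentially, and $f,f'$ are continuous on $[0,\infty)$. Hence $\Phi-Q\to0$ uniformly on $[-\pi M,\pi M]$, and in $C^1$ near $0$.

For large $M$, it follows that $\Phi'(0)>0$, that $\Phi>\Phi(0)$ on $(0,R]$, and that $\Phi-\Phi(0)\ge|Q(0)|/2$ on $[R,2\pi M-R]$. On the remaining interval, of length $R$, the function $\Phi$ is bounded independently of $M$. This gives \eqref{eq:star} for large $M$.
\end{proof}

\begin{lemma}[Splitting the incentives]\label{lem:split}
For the functions of Lemma~\ref{lem:shape}, there are $\lambda_2\in(0,\lambda_1)$ and wells $G_0,G_1,G_2$ such that
\begin{equation}\label{eq:split}
f(U)\star U_0+\sum_{j=1}^2L_j\big(f(E_jU)\star U_j\big)=\mathrm{const}+G_0+L_1G_1+L_2G_2 .
\end{equation}
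\end{lemma}

\begin{proof}
Call the left side $\tilde\Phi$. As $\lambda_2\to0$,
\[
L_2f(E_2U)=f(E_2U)+f'(E_2U)(U-E_2U)\longrightarrow f(\bar U)+f'(\bar U)(U-\bar U)
\]
in $C^1$. So $\tilde\Phi\to\Phi$ in $C^1$, modulo constants. Put
\[
G_1=\eta(1-\cos),\qquad \psi=\tilde\Phi-\tilde\Phi(0)-G_1-L_1G_1 .
\]
Then $\psi(0)=0$. By \eqref{eq:star}, for small $\lambda_2,\eta>0$ we have $\psi'(0)>0$ and $\int_0^re^{\lambda_2x}\psi(x)\,dx>0$ for all $r\in(0,2\pi]$.

In particular $\psi<0$ on some interval $(2\pi-\delta,2\pi)$. Choose a smooth $\xi\ge0$, compactly supported in that interval, with $\int_0^{2\pi}e^{\lambda_2x}(\psi-\xi)\,dx=0$. Define
\[
G_0=G_1+\xi,\qquad G_2(r)=\lambda_2e^{-\lambda_2r}\int_0^re^{\lambda_2x}(\psi-\xi)(x)\,dx .
\]
Then $L_2G_2=\psi-\xi$, which gives \eqref{eq:split}. Since $G_2(2\pi)=G_2(0)=0$, the function $G_2$ is smooth and periodic. The integral defining it is positive on $(0,2\pi-\delta]$, and then decreases strictly to $0$. Also $G_2''(0)=\lambda_2\psi'(0)>0$. So $G_2$ is a well, and so are $G_0$ and $G_1$.
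\end{proof}

\begin{lemma}[The second circle]\label{lem:transfer}
There are $\lambda_0>\lambda_1$, $W>0$ and positive trigonometric polynomials $\tilde U_j,V_j$ $(j=0,1,2)$, with sums $\tilde U$ and $V$, such that $V$ is not constant and each function
\[
\Gamma_j=f(E_j\tilde U)\star\tilde U_j+W\,f(E_jV)\star V_j
\]
is a well.
\end{lemma}

\begin{proof}
For $j=1,2$, let $\chi_j$ be $L_j\big(G_j-f(E_jU)\star U_j\big)$ minus its mean. Let $\chi_0=-\chi_1-\chi_2$. By \eqref{eq:split}, modulo constants,
\begin{equation}\label{eq:ideal}
f(U)\star U_0+\chi_0=G_0,\qquad f(E_jU)\star U_j+E_j\chi_j=G_j\quad(j=1,2).
\end{equation}
Approximate the $U_j$ in $C^2$ by positive trigonometric polynomials $\tilde U_j$. Approximate $\chi_1,\chi_2$ in $C^2$ by trigonometric polynomials $\tilde\chi_1,\tilde\chi_2$ of mean zero. Let $d\ge1$ bound all the degrees. For $a=(a_0,a_1,a_2)\in[-1,1]^3$, put
\[
\chi_1^a=\tilde\chi_1+L_1(a_1\sin+a_0\cos),\qquad
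\chi_2^a=\tilde\chi_2+L_2(a_2\sin),\qquad
\chi_0^a=-\chi_1^a-\chi_2^a .
\]
Let $D(x)=\frac1\pi\sum_{k=1}^d\cos kx$. Then $(D\star g)(r)=g(-r)$ whenever $g$ has mean zero and degree at most $d$. Fix $\alpha>0$ with $\alpha|\chi_j^a|\le\frac12$ for all $j$ and $a$, and define
\[
V_j(x)=1+\alpha\chi_j^a(-x)+\frac\epsilon3D(x),\qquad W=\frac1{\alpha\epsilon f'(3)} .
\]
The $V_j$ are positive for small $\epsilon>0$. Their sum $V=3+\epsilon D$ does not depend on $a$. As $\epsilon\to0$,
\[
W\,f(E_jV)\star V_j=\text{const}+E_j\chi_j^a+O(\epsilon)\qquad\text{in }C^2 .
\]
Choose the approximations accurate, then $\lambda_0$ large, then $\epsilon$ small. By \eqref{eq:ideal}, the functions $\Gamma_0,\Gamma_1,\Gamma_2$ become arbitrarily close in $C^2$, modulo constants and uniformly in $a$, to
\[
G_0-L_1(a_1\sin+a_0\cos)-L_2(a_2\sin),\qquad G_1+a_1\sin+a_0\cos,\qquad G_2+a_2\sin .
\]
The map $a\mapsto(\Gamma_j'(0))_{j=0,1,2}$ is affine. It is therefore arbitrarily close to the invertible linear map $a\mapsto(a_0/\lambda_1-a_1-a_2,\ a_1,\ a_2)$, and it vanishes at some arbitrarily small $a$. For that $a$, each $\Gamma_j$ is a well.
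\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Give group $j$ the loads $\tilde U_j(s-x)$ and $V_j(s-x)$ on the two circles, and set $p_j=\lambda_j/\lambda_2$. Consider the triples $Y$ of beliefs that are trigonometric polynomials of degree at most $d$ on each circle, with the same means as $\tilde U$ and $V$. They form an affine space of finite dimension. The rotations $(R_tY)(x)=Y(x-t)$ act on it smoothly, with generator $\Omega$.

Let $Y^*$ be the triple whose $j$th belief is $(E_j\tilde U)(-x)$ on the first circle and $(E_jV)(-x)$ on the second. Against $R_tY^*$, the cost of action $s$ for group $j$ is a positive multiple of $\Gamma_j(t-s)$. By Lemma~\ref{lem:transfer} and the implicit function theorem, best responses are unique and smooth in $Y$ near the orbit $\{R_tY^*\}$. Let $m(Y)$ be the flow they induce, and put $g(Y)_j=\lambda_j(m(Y)-Y_j)$. The field $g$ commutes with rotations, and $g(Y^*)=\Omega Y^*$.

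Index rounds by $k=n+n_0$. Algorithm~1 reads
\[
Y_k=Y_{k-1}+\frac1{\lambda_2k}\,g(Y_{k-1}),\qquad k>n_0 .
\]
Put $t_k=\sum_{n_0<l\le k}1/(\lambda_2l)$, $X_k=R_{-t_k}Y_k-Y^*$ and $B=(Dg(Y^*)-\Omega)/\lambda_2$. By Taylor's formula, the recursion is equivalent near the orbit to
\begin{equation}\label{eq:rec}
X_k=\Big(\frac k{k-1}\Big)^BX_{k-1}+\rho_k(X_{k-1}),\qquad
|\rho_k(X)|\le C\Big(\frac{|X|^2}k+\frac1{k^2}\Big).
\end{equation}
The maps $\rho_k$ are continuous, and neither they nor $C$ depend on $n_0$.

Let $P_-$ be the spectral projection of $B$ for its eigenvalues with negative real part, and let $P_+=\mathrm{Id}-P_-$. For small $a\in(0,\frac12)$,
\[
\|(k/l)^BP_-\|\le C(l/k)^{3a}\quad(l\le k),\qquad
\|(k/l)^BP_+\|\le C(l/k)^{a}\quad(l>k).
\]
Consider the sequences $(X_k)_{k\ge n_0}$ with $|X_k|\le k^{-a}$. They form a convex set, compact for the product topology, on which $|\rho_l(X_{l-1})|\le Cl^{-1-2a}$. On this set define
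\[
(\mathcal TX)_k=\sum_{n_0<l\le k}(k/l)^BP_-\rho_l(X_{l-1})-\sum_{l>k}(k/l)^BP_+\rho_l(X_{l-1}).
\]
The series converge uniformly in $X$, so $\mathcal T$ is continuous. Moreover $|(\mathcal TX)_k|\le Ck^{-2a}\le k^{-a}$ once $n_0$ is large. By the Schauder--Tychonoff theorem, $\mathcal T$ has a fixed point, and a fixed point solves \eqref{eq:rec}.

Take also $n_0\ge p_0$, so that \eqref{eq:memory} holds, and use $Y^*+X_{n_0}$ as the priors. These are positive probability densities, and we enlarge $[\kappa,K]$ if needed to contain their values. We have obtained an exact run with $Y_k-R_{t_k}Y^*\to0$. Since $p_2=1$, the belief of group $2$ differs from $\bar m_N$ by $O(n_0/N)$. On the second circle, $\bar m_N$ is thus asymptotic to a translate of the nonconstant function $(E_2V)(-x)$. It stays away from $\mu^*$, and \eqref{eq:dist} concludes the proof.
\end{proof}

\subsection*{C. The robust cycle: proof of Theorem~\ref{thm:robust}}

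We use a game on two circles as in Appendix B, and rescale the cost to $f(m)=m^\beta$. Fix a smooth probability density $\rho$ supported in $[-1,1]$. For a large integer $M$, put
\[
\rho_M(x)=M\rho(Mx),\qquad W=M^{(\beta+1)/2},\qquad p=M^2,\qquad n_0=M^3 .
\]
Since $\beta>3$, we have $M^2=o(W)$ and $W=o(M^{\beta-1})$. Throughout, $o(\cdot)$ refers to $M\to\infty$ and is uniform in the round, and constants do not depend on $M$.

The \emph{slow} group has memory $n+n_0$ and the \emph{fast} group has memory $(n+n_0)/p$. Their loads are as follows.
\begin{center}
\begin{tabular}{lll}
 & first circle & second circle\\ \hline
slow group, action $s$ & $1+\rho_M(x-s)$ & $3+\cos(x-s)$\\
fast group, action $s'$ & $2-\cos(x-s')$ & $3-\re\big((2+\ii)e^{\ii(s'-x)}\big)$
\end{tabular}
\end{center}
The total load on the second circle is $6-\re(we^{-\ii x})$, where $w=(2+\ii)e^{\ii s'}-e^{\ii s}$.

The reference prior of the slow group is $3+\frac1{2\pi}$ on the first circle and $6-\cos x$ on the second. That of the fast group is the flow produced by $s=s'=0$. We allow any priors within uniform distance $1/W$ of these.

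Index beliefs by $k=n+n_0\ge n_0$, and let $s_k,s_k'$ be the best responses to them. On the first circle, call the slow belief $y_k$ and the fast belief $\tilde y_k$. On the second circle, the slow belief is
\[
6-\re(Z_ke^{-\ii x})+\frac{n_0}k\,\xi(x),\qquad
Z_{n_0}=1,\quad Z_{k+1}=Z_k+\frac{w_k-Z_k}{k+1},\quad\|\xi\|_\infty\le\frac1W .
\]
Write $\theta_k=\arg Z_k$, and lift angles to $\R$ along the run. We prove by induction that
\begin{equation}\label{eq:inv}
\tfrac12\le|Z_k|\le2,\qquad
\|y_k\|_\infty\le10+34\|\rho\|_\infty,\qquad
\|\tilde y_k-\rho_M(\cdot-s_k)\|_\infty\le4+4\|\rho'\|_\infty,
\end{equation}
and that, for $n_0\le l<k$,
\begin{equation}\label{eq:speed}
\tfrac14\le(l+1)(s_{l+1}-s_l)\le4 .
\end{equation}

\paragraph{Response of the slow group.}
Let $g(r)=-\int_\Sb f(6-r\cos x)\cos x\,dx$, which is smooth and positive on $[\frac12,2]$. Suppose that $\frac12\le|Z_k|\le2$ and $\|y_k\|_\infty=O(1)$. After division by $Wg(|Z_k|)$, the cost of action $s$ is
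\[
-\cos(s-\theta_k)+\psi_k(s)+\text{const},
\]
where $\psi_k$ collects the contributions of the first circle and of $\xi$. Since $\|\rho_M'\|_{L^1}=O(M)$ and $\|\rho_M''\|_{L^1}=O(M^2)$, we have $\|\psi_k\|_{C^2}=O(M^2/W)=o(1)$. The minimizer is therefore unique, and
\begin{equation}\label{eq:foc}
s_k=\theta_k+o(1),\qquad\sin(s_k-\theta_k)=-\psi_k'(s_k).
\end{equation}
At $k=n_0$, the belief $y_k$ is within $1/W$ of a constant, so $\psi_k'=O(1/W)$ and $s_k=O(1/W)$. Hence $\|\rho_M-\rho_M(\cdot-s_{n_0})\|_\infty=O(M^2/W)=o(1)$, and \eqref{eq:inv} holds at the start. Now assume \eqref{eq:inv} and \eqref{eq:speed} at index $k$.

\paragraph{Response of the fast group.}
Its cost is $\text{const}-\re(\Xi e^{-\ii s'})$, where, by \eqref{eq:inv},
\[
\Xi=\int_\Sb\tilde y_k(x)^\beta e^{\ii x}dx+O(W)
=M^{\beta-1}\Big(\int\rho^\beta\Big)\big(e^{\ii s_k}+o(1)\big).
\]
So $s_k'=s_k+o(1)$, and $w_k=(1+\ii+o(1))e^{\ii\theta_k}$. Consequently
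\[
|Z_{k+1}|=|Z_k|+\frac{1-|Z_k|+o(1)}{k+1},\qquad
\theta_{k+1}-\theta_k=\frac{|Z_k|^{-1}+o(1)}{k+1}.
\]
The first bound in \eqref{eq:inv} thus holds at $k+1$.

\paragraph{Speed of the jam.}
We have $\|y_{k+1}-y_k\|_\infty=O(M/k)=o(1)$, so \eqref{eq:foc} also holds at $k+1$. The same estimate gives $\|\psi_{k+1}'-\psi_k'\|_\infty=O(M^2/(Wk))=o(1/k)$. Subtracting the two first order conditions, we get
\[
s_{k+1}-s_k=\theta_{k+1}-\theta_k+o(1/k).
\]
This proves \eqref{eq:speed} for $l=k$.

\paragraph{Beliefs on the first circle.}
The next observed density differs from $\rho_M(\cdot-s_k)$ by at most $4$. By \eqref{eq:speed} and $p=M^2$, the error $\delta_k=\|\tilde y_k-\rho_M(\cdot-s_k)\|_\infty$ satisfies
\[
\delta_{k+1}\le\Big(1-\frac p{k+1}\Big)\delta_k+\frac p{k+1}\big(4+4\|\rho'\|_\infty\big).
\]
This gives the third bound in \eqref{eq:inv} at $k+1$.

For the second bound, fix $x$, and consider the indices $l\le k$ in a block $[q,2q)$, where $q=2^jn_0$. By \eqref{eq:speed}, the angle $s_l$ advances by less than $3$ over the block, in steps of at least $1/(8q)$. So $\rho_M(x-s_l)$ is nonzero for at most $16q/M+1\le17q/M$ of these indices. Summing over blocks gives $\sum_{l=n_0}^k\rho_M(x-s_l)\le34\|\rho\|_\infty k$. Since the prior is at most $6$,
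\[
(k+1)\,y_{k+1}(x)\le6n_0+4(k+1)+34\|\rho\|_\infty k .
\]
This completes the induction.

We conclude that $|Z_k|\ge\frac12$ forever. The slow belief differs from $\bar m_N$ by a term that vanishes as $N\to\infty$, so $\bar m_N$ stays away from $\mu^*$ on the second circle. By \eqref{eq:dist}, $\liminf_Ne_N>0$. \qed

\end{document}
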